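# Compressing Common Information in Games among Teams Can Require Memory Doubly Exponential in the Sharing Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Tavafoghi, Subramanian, Nayyar and Teneketzis compress the common information of a dynamic game among teams into a belief whose dimension is doubly exponential in the intra-team sharing delay $d$. We show that this growth is unavoidable in the worst case. For $q,d\ge2$, let $K=2^{q^{d-1}}$. We construct a zero-sum game of horizon about $2K$ between a two-member team with $O(q)$ local states and a stateless opponent. The game has an equilibrium in their compressed strategies, yet the opponent needs $K/2$ bits of memory in every equilibrium. Total rewards lie in $[-1,1]$, and the bound also holds for $(\log_2K)^{-100}$-equilibria. A continuous summary of the belief that suffices for best responses needs $K-d$ real coordinates. If the opponent has six private states, one time-invariant game gives the memory bound for every delay and all sufficiently long horizons. Conversely, with $m\ge2$ local states, bounded stage rewards, and boundedly many agents, actions and observations, $2^{O(m^{d-1})}\log(2T/\varepsilon)$ bits support an $\varepsilon$-equilibrium over horizon $T$.

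## I. INTRODUCTION

Teams of vehicles or transceivers often compete while their internal communication is delayed. Their members act before learning what their teammates have seen, and their rivals try to interpret these actions. The public record grows at every step, so it is natural to ask how much of it equilibrium play must retain.

Tang et al. [1] propose two compression steps for such games. The first reduces a team's private information to a delayed state and parts of its recent prescriptions. The second replaces the public record by a belief on this reduced information, together with the last few public events. For time-invariant alphabets the resulting domain does not grow with time. It is nevertheless very large. Two agents with $m$ local states each and delay $d\ge2$ produce a belief with $2^{\Theta(m^{d-1})}$ coordinates.

This size could be an artifact of the method. The physical system has only $m^2$ states, and a team without an opponent needs only $O(m^{d-1})$ bits of memory. In this paper we show that the size is inherent. The main challenge is that a fixed finite system must certify a doubly exponential time interval. It must do so while the team members see each other's actions and learn the whole state after $d$ steps.

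### A. Related Literature

Partially realized prescriptions originate in the work of Nayyar, Mahajan and Teneketzis on delayed sharing [2]. The closest work to ours is [1]. It proves that equilibria survive the first compression step, and shows by example that they may not survive the second. Tang, Subramanian and Teneketzis [3] extend the theory of strategy-independent compression and ask which strategy-dependent compressions preserve equilibria. Kartik, Nayyar and Mitra [4] give belief-based dynamic programs for zero-sum games between teams. These works concern whether a compression is valid. We bound the size of every sequentially updated compression, in a game where the compression of [1] is valid.

For extensive-form team games, Carminati et al. [5] construct a strategy representation that is exponential in the information asymmetry within a team. They also prove a conditional lower bound on running time. Berwanger and Mathew [6] obtain complexity and strategy-size bounds for coordination games in which the state repeatedly becomes common knowledge. Our bounds are unconditional and concern the memory of the team's opponent. We know of no earlier lower bound of this kind in terms of the delay.

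We use several known ideas. Comparing the answers of separated agents to force a common table is standard in multi-prover proofs and in hardness proofs for decentralized control [7], [8]. Passing a commitment between agents faster than they can communicate is the principle of relativistic bit commitment [9]. Lemma 3 is the usual entropy bound for the index problem. Our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [10]. Our upper bound uses continuation payoffs as state variables, as in [11].

### B. Contribution

- We construct a zero-sum game, with horizon doubly exponential in $d$, in which equilibrium memory must be linear in the horizon. This holds up to an equilibrium error that is inverse polylogarithmic in the horizon (Theorem 1).
- In the same game, we prove a doubly exponential lower bound on the dimension of continuous summaries of the belief (Theorem 2).
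- We obtain the memory bound for all delays from one fixed time-invariant game, whose opponent has six private states (Theorem 3).
- We prove an upper bound. For fixed $d$, it matches Theorem 1 up to a constant factor in the exponent (Theorem 4).

### C. Organization

Section II states the model and Section III constructs the game. Section IV gives the lower bounds and Section V the upper bound. Sections VI and VII discuss the results and conclude. Proofs are in the Appendix.

### D. Notation

Superscripts index teams and agents, and subscripts index time. Logarithms have base 2, $\oplus$ is bitwise addition modulo 2, and $\Delta(\cdot)$ denotes a set of probability distributions. We write $N[p]$ for binary digit $p$ of an integer $N$, with $N[0]$ least significant. Results of [1] are numbered as in its 2021 preprint.

## II. PROBLEM FORMULATION

### A. System Model and Information Structure

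We use the model of [1], with finite sets and horizon $T$. Team $i$ has a state $X_t^i=(X_t^{i,j})_j$, with one component per member, and

$$X^i_{t+1}=f^i_t(X^i_t,U_t,W^{i,X}_t),\qquad Y^i_t=\ell^i_t(X^i_t,U_t,W^{i,Y}_t).$$

Here $U_t$ lists the actions of all agents. The teams' initial states and the noise variables are mutually independent. The public history is $H^0_t=(Y_{1:t-1},U_{1:t-1})$, and agent $(i,j)$ knows

$$H_t^{i,j}=(H^0_t,\;X^i_{1:t-d},\;X^{i,j}_{t-d+1:t}).$$

Team $i$ maximizes the expectation of $\sum_t r^i_t(X_t,U_t)$.

### B. Strategies and Solution Concept

Members of a team may randomize jointly. A profile is an *$\varepsilon$-equilibrium* if no team gains more than $\varepsilon$ by a joint deviation. Deviations are unrestricted.

Equivalently [1, Lemmas 1 and 2], each team has a coordinator who privately chooses *prescriptions* $\Gamma_t^{i,j}$ mapping $X^{i,j}_{t-d+1:t}$ to actions. Her *sufficient private information* (SPI) is $S^i_t=(X^i_{t-d},\Phi^i_t)$. Here $\Phi^i_t$ consists of her last $d-1$ prescriptions, with the states up to time $t-d$ substituted into them.

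The *compressed common information* is $(\Pi_t,O_t)$. It consists of the common beliefs $\Pi^i_t\in\Delta(\mathcal S^i_t)$ and the window

$$O_t=(Y_{t-d+1:t-1},U_{t-d:t-1}).$$

A *compressed information based* (CIB) strategy draws prescriptions using only $(\Pi_t,O_t,S^i_t)$. A *CIB-CNE* is an equilibrium in such strategies, with a common belief update that follows Bayes' rule whenever it applies.

### C. Size of a Compression

**Definition 1.** A profile uses a *$b$-bit compression* if each coordinator $i$ draws her prescription using only $(M_t,S^i_t)$. Here $M_1$ is constant, $M_{t+1}=\varphi_t(M_t,Y_t,U_t)$, and each $M_t$ takes at most $2^b$ values.

**Definition 2.** A one-member team $B$ uses *$b$ bits of memory* if it has an internal state $M_t$ with at most $2^b$ values, draws its action given $(M_t,X^B_t)$, and draws $M_{t+1}$ given $(M_t,X^B_t,Y_t,U_t)$. Each draw uses fresh randomness.

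All maps in both definitions may depend on time, on the game and on the equilibrium.

## III. THE RECALL GAME

Fix $q,d\ge2$ and set

$$k=d-1,\quad n=q^k,\quad K=2^n,\quad T_0=k+2K,\quad R=2^{43}q^2,\quad \theta=R^{-2k}.$$

The zero-sum game $\mathcal G(q,d)$ is played by team $A$, with members $j=1,2$, against a stateless player, Bob. We write $j'=3-j$.

A public coin is tossed at every step. The team secretly starts a timer, and the system stores the current coin. When the timer stops, Bob must be guessing that coin. The tests below force the timer to run for exactly $K$ steps, although the system is far too small to count that high.

### A. States, Actions and Observations

At each time $t$, nature draws the following independently and uniformly:

- for each member $j$, a digit $Z^j_t\in\{0,\dots,q-1\}$, a flag $F^j_t\in\{0,1\}$, and a pad $P^j_t\in\{0,1\}^4$;
- a coin $C_t\in\{0,1\}$ and a key $L_t\in\{0,1\}^{32}$.

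The only exception is that $F^j_1=1$. Each possible draw has probability at least $1/R$.

Member $j$'s *word* $Q^j_t$ is the string $Z^j_{s:t}$, where $s\le t$ is the latest time with $F^j_s=1$. A word $x$ has length $|x|$ and base-$q$ value $[x]$, with the first digit most significant. We call $x$ the *successor* of $y$ if $|x|=|y|$ and $[x]=[y]+1$.

Member $j$ takes a public action $U^j_t\in\{0,1\}^4$. Her *answer* is

$$V^j_t=U^j_t\oplus P^j_t=(e^j_t,\mu^j_t,\beta^j_t,\kappa^j_t).$$

Bob takes an action $U^B_t\in\{0,1\}$. The public observation is $Y_t=C_t$.

The system also keeps a 32-bit *register* $\Lambda_t$, described below. It is split into two shares, so that the local states are

$$X^{A,1}_t=(Z^1_t,F^1_t,P^1_t,L_t),\qquad X^{A,2}_t=(Z^2_t,F^2_t,P^2_t,L_t\oplus\Lambda_t).$$

Each member therefore has $m=2^{37}q$ local states.

### B. Tests and Rewards

Times $t\le k$ form the *set-up*, during which the following test applies for $j=1,2$.

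- **(S)** $V^j_t=(0,\mathbf 1\{|Q^j_t|=t\},0,0)$.

At times $t>k$, the following tests apply for $j=1,2$.

- **(T0)** $e^j_t=e^{j'}_t$.
- **(T1)** If $Q^j_t=Q^{j'}_{t-1}$, then $\mu^j_t=\mu^{j'}_{t-1}$ and $\beta^j_t=\beta^{j'}_{t-1}\oplus\kappa^{j'}_{t-1}$.
- **(T2)** If $[Q^j_t]=0$, then $\kappa^j_t=\mu^j_te^j_t$.
- **(T3)** If $Q^j_t$ is the successor of $Q^{j'}_t$, then $\kappa^j_t=\beta^{j'}_t\kappa^{j'}_t$.
- **(T4)** If every digit of $Q^{j'}_{t-1}$ is $q-1$ and $\mu^{j'}_{t-1}=e^{j'}_{t-1}=1$, then $e^j_t=1-\beta^{j'}_{t-1}\kappa^{j'}_{t-1}$.

The *start time* $\tau$ is the first $t$ with $e^1_t=1$. The *stop time* $\tau'$ is the first $t>\tau$ with $e^1_t=0$.

The team receives $-1$ the first time a test fails. It receives the *prize* $\theta$ at time $\tau'$ if no test has failed through that time and $U^B_{\tau'}\ne C_\tau$. It receives no other reward. Bob's reward is the negative of the team's.

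To see that this game fits the model, let $\Lambda_t$ contain:

- the two previous answers, the current coin, and $C_\tau$ if $\tau<t$ (10 bits);
- whether a start, a stop and a failure have occurred before $t$ (3 bits);
- whether $t<k$, $t=k$ or $t>k$ (2 bits);
- the truth values of the conditions on words in (S) and (T1)–(T4), whether $Q^1_t=Q^2_t$, and whether each current word has only the digit $q-1$ (13 bits).

The word conditions at $t+1$ are determined by those at $t$ and by the digits and flags at $t$ and $t+1$. For instance, $Q^j_{t+1}=Q^{j'}_t$ holds exactly when the corresponding digits and flags agree and either that flag is 1 or $Q^j_t=Q^{j'}_{t-1}$. For the successor condition, append digits $a,a'$ to possibly empty words $x,y$. Then $xa$ succeeds $ya'$ exactly when either $x=y$ and $a=a'+1$, or $x$ succeeds $y$ and $(a,a')=(0,q-1)$.

Thus the transitions, observations and rewards have the form required in Section II.

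### C. Timer Strategies

The team can pass every test by keeping an $n$-bit counter in its prescriptions. Words of length $k$ serve as addresses. The four answer bits say whether the counter is running, whether the word is an address, which digit is stored there, and which carry enters it.

For $0\le N<K$, $e\in\{0,1\}$ and a word $x$ with $p=[x]$, define

$$v_t(N,e,x)=\begin{cases}\big(e,\;1,\;N[p],\;e\prod_{l<p}N[l]\big)&\text{if }|x|=\min(t,k),\\ (e,0,0,0)&\text{otherwise.}\end{cases}$$

**Definition 3.** A *timer strategy* secretly draws $\tau$ from some distribution on $\{k+1,\dots,k+K\}$. It sets

$$e_t=\mathbf 1\{\tau\le t<\tau+K\},\qquad N_t=\sum_{s<t}e_s \bmod K,$$

and plays $U^j_t=P^j_t\oplus v_t(N_t,e_t,Q^j_t)$. It is *uniform* if $\tau$ is uniform.

**Example 1.** Let $q=d=2$. The words 0 and 1 address a two-bit counter. If $N_t=e_t=1$, their answers are $(1,1,1,1)$ and $(1,1,0,1)$. Test (T1) then calls for the digits 0 and 1, which represent $N_{t+1}=2$. With the same alphabets and $d=7$, the timer runs for $2^{64}$ steps.

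**Lemma 1.** *A timer strategy passes every test. Under it, the team's actions are i.i.d. uniform and independent of $\tau$ and of all digits, flags, coins and keys. It can be implemented by drawing each prescription using only $S^A_t$.*

*Proof.* See Appendix A.

The central fact is that the team cannot profit from any other way of operating the timer. Bob's *recall strategy* plays $U^B_t=C_{t-K}$ for $t>k+K$, and 0 earlier.

**Lemma 2.** *For every horizon, every team strategy earns at most 0 against the recall strategy.*

*Proof.* See Appendix B.

Intuitively, a member holding a short word cannot rule out that her teammate held the same word one step earlier. She must therefore continue the teammate's table. The table also dictates her answer, so her pad makes her action uninformative. Her teammate then faces the same uncertainty at the next step.

## IV. LOWER BOUNDS ON THE COMPRESSION OF COMMON INFORMATION

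### A. Number of Bits

Against the uniform timer strategy, Bob does not know which of his guesses will count.

**Lemma 3.** *Let $T\ge T_0$. Suppose that Bob uses $b$ bits of memory and that the uniform timer strategy wins the prize with probability at most $1/10$. Then $b\ge K/2$.*

*Proof.* See Appendix C.

**Theorem 1.** *Let $q,d\ge2$, $n=q^{d-1}$ and $K=2^n$. The game $\mathcal G(q,d)$ with horizon $T_0=2K+d-1$ has the following properties.*

*(a) It has a CIB-CNE.*

*(b) In every $n^{-100}$-equilibrium, Bob needs at least $K/2$ bits of memory.*

*(c) If an $n^{-100}$-equilibrium uses a $b$-bit compression, then $b\ge K/4$.*

*Proof.* See Appendix D.

The entire public history has about $20K$ bits, so Bob needs memory equal to a constant fraction of it. By part (a), this obstruction is separate from the non-existence phenomenon in [1].

### B. Dimension of the Belief

One real number can encode arbitrarily many bits, so a dimension bound needs a regularity assumption. Continuity is enough.

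By [1, Lemma 8], the belief and the window suffice for best responses to Bayes-consistent CIB strategies. The next result shows that a continuous summary of low dimension cannot replace the belief in this role.

Let $t^*=K+d$. A *continuation rule* for Bob is a possibly randomized rule for acting from $t^*$ onward that uses only what he observes from then on.

**Theorem 2.** *Consider $\mathcal G(q,d)$ with horizon $T_0$. Let $\chi:\Delta(\mathcal S^A_{t^*})\to\mathbb R^D$ be continuous, with $D<K-d$. Then there are a timer strategy and two public histories at time $t^*$, both possible under that strategy, such that:*

*(a) the histories have the same $O_{t^*}$ and the same $\chi(\Pi^A_{t^*})$;*

*(b) every continuation rule concedes the prize with probability at least $1/2$ after one of them, whereas the recall strategy never concedes it.*

*Proof.* See Appendix E.

### C. One Game for All Delays

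The rules of $\mathcal G(q,d)$ depend on $d$ only through the length of the set-up and the size of the prize. We now let nature choose both.

A *clock* is a Markov chain on {early, last, main}. Its first state, and each state following early, is early or last with equal probability. Both last and main lead to main. Its *length* is the time at which it equals last.

Define $\mathcal G^*(q)$ by three changes.

1. The two time bits in the register hold a clock. The set-up lasts while this clock is early or last.
2. Bob's state consists of an independent clock and a *stake* bit. The stake initially equals 1 with probability $R^{-2}$. At each transition of his clock from early, it is multiplied by an independent Bernoulli$(R^{-2})$ variable. Otherwise it is unchanged.
3. Both clock states are included in $Y_t$, and the prize equals the current stake.

The dynamics, observations and rewards of $\mathcal G^*(q)$ are time-invariant and do not depend on $d$ or $T$. Total rewards still lie in $[-1,1]$.

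**Theorem 3.** *Fix $q\ge2$. For every delay $d\ge2$, put $n=q^{d-1}$ and $K=2^n$. For every horizon $T\ge2K+d-1$, Bob needs at least $K/2$ bits of memory in every $n^{-100}$-equilibrium of $\mathcal G^*(q)$.*

*Proof.* See Appendix F.

In particular, the single finite game $\mathcal G^*(2)$ requires $2^{2^{d-1}-1}$ bits at delay $d$ and these horizons. The number of memory states is triply exponential in $d$.

## V. AN UPPER BOUND

The following result applies to any number of teams and to general-sum rewards. Let $\bar s=\max_t\sum_i|\mathcal S^i_t|$ and $\bar o=\max_t|\mathcal O_t|$.

**Theorem 4.** *Consider any game of Section II with $|r^i_t|\le1$, and let $0<\varepsilon\le1$. There is an $\varepsilon$-equilibrium that uses a compression with*

$$O\big(\bar s\log(2\bar sT/\varepsilon)+\log\bar o\big)$$

*bits.*

*Proof.* See Appendix G.

Suppose that the numbers of agents, actions and observations are bounded, and that each agent has at most $m\ge2$ local states. An agent's partially realized prescriptions have at most $\sum_{l=1}^{d-1}m^l\le2m^{d-1}$ entries. For $d\ge2$ this gives $\bar s=2^{O(m^{d-1})}$, so Theorem 4 requires at most

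$$2^{O(m^{d-1})}\log(2T/\varepsilon)$$

bits. Theorem 1 gives the lower bound $\frac14\,2^{(m/2^{37})^{d-1}}$ when $m=2^{37}q$.

At the horizon and accuracy of Theorem 1, both bounds are $2^{\Theta(m^{d-1})}$ for fixed $d$. Both are $2^{2^{\Theta(d)}}$ for fixed $q$.

## VI. DISCUSSION

### A. Source of the Growth

Under the boundedness assumptions of Section V, the growth disappears if any one of three features is removed.

- **A delay of at least two.** If $d=1$, then $S^i_t=X^i_{t-1}$. Theorem 4 gives $\mathrm{poly}(m)\log(2T/\varepsilon)$ bits.
- **A team with at least two members.** If every team has one member, the delay is immaterial and may be taken to be 1.
- **An opponent.** With a single team, equation (2) in Appendix G makes $(O_t,S_t)$ the state of a Markov decision problem. For $d\ge2$, this state has $O(m^{d-1})$ bits.

In the recall game the team keeps one counter value. Bob must keep one coin for every value that the counter might have.

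### B. Scope

The results are worst-case statements, and the constants have not been optimized. A doubly exponential horizon is necessary for Theorem 1, since the public history has only $O(T)$ bits. The permitted equilibrium error tends to zero, at a rate inverse polylogarithmic in $T_0$.

Our construction couples the two members' states. It does not cover the model with separated dynamics and observations in [1, Section VI-A].

## VII. CONCLUSION AND FUTURE WORK

The compressed common information of [1] has dimension doubly exponential in the delay. We showed that no sequentially updated compression avoids such growth while guaranteeing equilibria. This holds even for zero-sum games between a two-member team and a stateless opponent.

Two questions remain open: whether doubly exponential memory is needed for a fixed error when total rewards lie in $[-1,1]$, and what the correct size is under separated dynamics and observations.

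## APPENDIX

### A. Proof of Lemma 1

Since $N_t=N_{t-1}+e_{t-1}\bmod K$, binary addition gives

$$N_t[p]=N_{t-1}[p]\oplus e_{t-1}\prod_{l<p}N_{t-1}[l],\qquad 0\le p<n.\tag{1}$$

Test (S) holds because $N_t=e_t=0$ during the set-up. Tests (T0), (T2) and (T3) follow from the definition of $v_t$, and (T1) follows from (1).

Under the hypothesis of (T4), the word has length $k$ and value $n-1$, and the timer is running. Hence $\beta^{j'}_{t-1}\kappa^{j'}_{t-1}=\mathbf 1\{N_{t-1}=K-1\}=1-e_t$, as required.

Each action is a fresh uniform pad added to a function of $\tau$, the digits and the flags. This proves the independence statement.

The prescription at time $t$ is determined by $(N_t,e_t)$ and reads only the member's last $k$ local states. Thus $\Phi^A_t$ contains the whole prescription of time $t-1$. If $t-1>k$, evaluating it on all words of length $k$ recovers $(N_{t-1},e_{t-1})$. Otherwise both numbers are zero. In either case the coordinator can compute $N_t$.

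If $e_{t-1}=1$, she sets $e_t=\mathbf 1\{N_{t-1}\ne K-1\}$. If $e_{t-1}=0$ and $k<t\le k+K$, she sets $e_t=1$ with probability $\mathbb P(\tau=t\mid\tau\ge t)$. In all other cases she sets $e_t=0$. On SPI values that cannot arise, the rule is arbitrary. This implements the timer strategy. ∎

### B. Proof of Lemma 2

It suffices to treat a pure team strategy. Fix one, together with the recall strategy. A sequence of nature's draws through time $t$ then determines the play through time $t$.

Call a sequence of length $s\in\{0,\dots,T\}$ *safe* if no extension by at most $d$ steps, within the horizon, contains a failed test. We first show that the prize is not paid on a full sequence $\omega^*$ all of whose prefixes are safe.

Let $\Omega_t$ be the set of sequences of length $t$ that agree with $\omega^*$ through time $t-d$. By safety, no sequence in $\Omega_t$ contains a failed test. Truncating a sequence in $\Omega_t$ to length $r$ gives a sequence in $\Omega_r$.

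On these sequences the two members' bits $e^j_r$ agree. Write $e_r$ for their common value and set $N_t=\sum_{r<t}e_r\bmod K$. Either member's answers determine these quantities. We prove the following by induction on $t$.

**Claim $(t)$.** *On every sequence in $\Omega_t$, if $|Q^j_t|\le k$, then $V^j_t=v_t(N_t,e_t,Q^j_t)$.*

For $t\le k$ this is test (S). Let $t>k$ and assume the claim at all earlier times.

**Step 1: Changing the teammate's word.** Fix $\omega\in\Omega_t$, a member $j$, a word $x$ with $|x|\le k$, and $s\in\{t-1,t\}$. We construct $\omega'\in\Omega_t$ on which $Q^{j'}_s=x$, while member $j$'s information and answers through time $t$ are the same as on $\omega$. We call this *planting $x$ at time $s$*.

Let $a=s-|x|+1$. Then $a\ge t-d+1\ge1$. Keep all draws before time $a$, all coins, and all of member $j$'s digits, flags and pads. Choose the teammate's digits and flags at times $a,\dots,s$ to spell $x$ as a new word. It remains to choose the keys and the teammate's pads.

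We make these choices for $r=a,\dots,t$ in order. Suppose that $H^0_r$ and member $j$'s earlier local states are unchanged.

The register $\Lambda_r$ is already determined, because it does not depend on the pads or key of time $r$. Choose $L_r$ so that member $j$'s share is the same as on $\omega$. The shared states $X^A_{1:r-d}$ are unchanged, since $r-d<a$. Her information, action and answer at time $r$ are therefore unchanged. So are $e_r$ and $N_r$.

If $r<t$, the teammate's word is a prefix of $x$. Every choice of her pad gives a sequence in $\Omega_r$. By Claim $(r)$, her answer is $v_r(N_r,e_r,Q^{j'}_r)$ *whichever pad is chosen*. Choose

$$P^{j'}_r=U^{j'}_r(\omega)\oplus v_r(N_r,e_r,Q^{j'}_r).$$

Her action is then the same as on $\omega$. Bob's action depends only on the coins, so $H^0_{r+1}$ is unchanged. At $r=t$, any remaining draws may be chosen arbitrarily. This completes the construction.

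**Step 2: The digits.** Take $\omega\in\Omega_t$ and $j$ such that $x=Q^j_t$ has length at most $k$. Plant $x$ at time $t-1$. Test (T1) holds on the new sequence. Claim $(t-1)$ and equation (1) give

$$(\mu^j_t,\beta^j_t)=\begin{cases}(1,N_t[p]),\quad p=[x],&\text{if }|x|=k,\\(0,0)&\text{if }|x|<k.\end{cases}$$

Planting changes neither $V^j_t$ nor $N_t$, so this also holds on $\omega$.

**Step 3: The carries.** We prove the formula for $\kappa^j_t$ by induction on $p=[x]$, simultaneously for both members and all sequences in $\Omega_t$. For $p=0$ it follows from (T2) and Step 2.

For $p>0$, plant at time $t$ the word of length $|x|$ and value $p-1$. If $|x|=k$, then (T3), Step 2 and the induction on $p$ give

$$\kappa^j_t=N_t[p-1]\cdot e_t\prod_{l<p-1}N_t[l]=e_t\prod_{l<p}N_t[l].$$

If $|x|<k$, they give $\kappa^j_t=0$. This proves Claim $(t)$.

**Step 4: The stop time.** Suppose that $e_{t-1}=1$ on $\omega^*$, so that $t-1>k$. In the length-$t$ prefix of $\omega^*$, plant at time $t-1$ the word consisting of $k$ copies of $q-1$. Claim $(t-1)$ and (T4) give

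$$e_t=\mathbf 1\{N_{t-1}\ne K-1\}.$$

If the timer starts, then $\tau>k$ and $N_\tau=0$. It can therefore stop only at $\tau'=\tau+K$. At that time Bob plays $C_\tau$, so no prize is paid on $\omega^*$.

**Step 5: The payoff.** Let $\alpha$ be the probability that some prefix is unsafe. By Step 4, the prize is paid with probability at most $\alpha$.

Condition on the first unsafe prefix. It has an extension of at most $d$ steps that contains a failure, and this extension has conditional probability at least $R^{-d}$. A failure thus has probability at least $R^{-d}\alpha$.

The team's payoff is at most $(\theta-R^{-d})\alpha$. This is nonpositive because $2k\ge d$. ∎

### C. Proof of Lemma 3

Let $\mathbf C=(C_i)$ and $\mathbf G=(U^B_{i+K})$, where $k<i\le k+K$. By Lemma 1, $\tau$ is independent of $(\mathbf C,\mathbf G)$. The probability of the prize is therefore

$$\eta=\frac1K\sum_i\mathbb P(U^B_{i+K}\ne C_i).$$

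The coins in $\mathbf C$ precede $t^*=k+K+1$, and the guesses in $\mathbf G$ are made from $t^*$ onward. The coins and team actions from $t^*$ onward are independent of $(\mathbf C,M_{t^*})$. Hence $\mathbf C\to M_{t^*}\to\mathbf G$ is a Markov chain.

Let $h_2$ be the binary entropy function. Data processing, Fano's inequality and concavity give

$$b\ge I(\mathbf C;\mathbf G)\ge K-\sum_iH(C_i\mid U^B_{i+K})\ge K(1-h_2(\eta)).$$

Since $h_2(\eta)\le h_2(1/10)<1/2$, the result follows. ∎

### D. Proof of Theorem 1

(a) A timer strategy earns at least 0 against every strategy of Bob. By Lemma 2, the uniform timer strategy and the recall strategy form an equilibrium, and the value is 0. By Lemma 1, the former is a CIB strategy.

Every sequence of coins and team actions has positive probability under this strategy. The Bayes-consistent update therefore produces the true conditional law $\Pi^A_t$ after every public history [1, Lemma 7]. Given that history, $\tau$ is still uniform.

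Let $k+K<t\le T_0$. The support of $\Pi^A_t$ contains SPI values whose last prescription encodes $(N_{t-1},e_{t-1})=(K-1,1)$. These are exactly the values arising from $\tau=t-K$. Since $K>d$, the delayed state $X^A_{t-d}$ in each of them stores $C_{t-K}$.

Thus Bob's recall action is a function of $\Pi^A_t$ after every history. Extend this function arbitrarily to other beliefs, and use Bayes-consistent updates for both teams. The resulting profile is a CIB-CNE.

(b) Since $4R^2=2^{88}q^4\le q^{92}$ and $20\le n^5$,

$$\varepsilon:=n^{-100}\le4^{-k}\theta/20.$$

In an $\varepsilon$-equilibrium of a zero-sum game with value $v$, the team's payoff is at most $v+\varepsilon$. Hence no team strategy earns more than $v+2\varepsilon$ against Bob's strategy. Here $v=0$, so the uniform timer strategy wins the prize with probability at most $2\varepsilon/\theta\le1/10$. Lemma 3 applies.

(c) Bob is stateless, so his SPI consists of his last $d-1$ actions. Under a $b$-bit compression he uses at most $b+d-1$ bits of memory. Since $K\ge2^d\ge4(d-1)$, part (b) gives $b\ge K/4$. ∎

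### E. Proof of Theorem 2

Let $\mathcal K=\{d,\dots,K-1\}$, a set of $K-d$ permissible start times. Consider histories at $t^*$ in which all actions, and all coins with indices outside $\mathcal K$, are zero. By Lemma 1, they are possible under every timer strategy. They all have the same window $O_{t^*}$.

Condition on such a history and on $\tau=i\in\mathcal K$. The digits, flags and keys retain their prior law, and the pads equal the answers. The prescriptions are determined by $i$ and ignore the shares. The delayed state $X^A_{t^*-d}=X^A_K$ involves only two coins, namely $C_K=0$ and the stored coin $C_i$.

The conditional law of $S^A_{t^*}$ therefore depends only on $(i,C_i)$. Denote it by $\nu_{i,C_i}$.

For $w\in\mathbb R^{\mathcal K}$ with $\|w\|_1=1$, let the timer start at $i$ with probability $|w_i|$. Let $h_w$ be the history of the above form with $C_i=\mathbf 1\{w_i>0\}$. The belief after $h_w$ is

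$$\pi_w=\sum_{i\in\mathcal K}\big(\max(w_i,0)\,\nu_{i,1}+\max(-w_i,0)\,\nu_{i,0}\big),$$

which is continuous in $w$.

The Borsuk–Ulam theorem states that a continuous map from the $r$-sphere to $\mathbb R^D$, with $D\le r$, identifies some pair of antipodal points. Applying it with $r=K-d-1$ gives $w$ with $\chi(\pi_w)=\chi(\pi_{-w})$. The vectors $w$ and $-w$ define the same timer strategy, which proves (a).

After $h_w$ and $h_{-w}$, the start time and the future coins and team actions have the same joint law. Every coin that can have been stored takes opposite values in the two histories. The two error probabilities of a continuation rule therefore sum to 1. The recall strategy always plays $C_\tau$ at time $\tau+K$. This proves (b). ∎

### F. Proof of Theorem 3

Let $v$ be the value, $W$ the team's total reward, and $\sigma^B$ Bob's strategy in an $\varepsilon$-equilibrium with $\varepsilon=n^{-100}$.

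Let $E$ be the event that both clocks have length $k=d-1$. It has probability $4^{-k}$, is unaffected by actions, and is publicly determined after time $k$. Given $E$, the final stake equals 1 with probability $\theta$.

**Step 1: A reference strategy.** Consider the restricted game in which Bob must play 0 during the team's set-up. Its value is at least $v$. Let $\sigma^*$ be an optimal team strategy in that game.

We may assume that $\sigma^*$ always passes (S). Indeed, the members know from the public history whether the set-up has ended. Replacing their set-up rules by the correct ones changes only plays that fail (S). Those plays had reward $-1$, the minimum.

Use $\sigma^*$ in the original game by treating Bob's set-up actions as zeros. These actions affect neither states nor rewards. Bob can therefore simulate $\sigma^B$ privately during the set-up while playing 0. Against $\sigma^*$, this leaves the joint law of $(W,\mathbf 1_E)$ unchanged.

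**Step 2: The payoff outside $E$.** Let Bob use this silent version of $\sigma^B$, but switch to the recall strategy after time $k$ if $E$ occurs.

Given $E$, his actions reveal nothing about the stake. The stake is then independent of the play and has mean $\theta$. By Lemma 2, the team's conditional payoff on $E$ is at most 0. Since $\sigma^*$ guarantees at least $v$,

$$\mathbb E^{\sigma^*,\sigma^B}[W\mathbf 1_{E^c}]\ge v.$$

**Step 3: A deviation.** Let the team follow $\sigma^*$, but switch to the uniform timer strategy after time $k$ if $E$ occurs. The two strategies agree during the set-up, so no test fails on $E$.

Let $\eta$ be the probability that $\sigma^B$ guesses incorrectly at the stop time, conditional on $E$ and on a final stake of 1. By Step 2, the deviation earns at least $v+4^{-k}\theta\eta$. As in Appendix D, it earns at most $v+2\varepsilon$, and $\varepsilon\le4^{-k}\theta/20$. Hence $\eta\le1/10$.

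Under this conditioning, both clocks and Bob's entire state trajectory are deterministic. His strategy thus defines a strategy in $\mathcal G(q,d)$ with the same memory. Lemma 3 completes the proof. ∎

### G. Proof of Theorem 4

We use two results of [1]. First, condition on the information of all coordinators. The hidden states $X^i_{t-d+1:t}$ are then independent across teams, and the law of each is a strategy-independent function of $(O_t,S^i_t)$ [1, Lemmas 3 and 5]. Extend these functions arbitrarily to impossible arguments.

The SPI $S^i_{t+1}$ is a function of $(S^i_t,X^i_{t-d+1},\Gamma^i_t)$. It follows that expected stage rewards are functions of $(O_t,S_t,\Gamma_t)$ bounded by 1, and that transitions factor as

$$\mathbb P(y,u,s'\mid o,s,\gamma)=\prod_i p^i_t(y^i,u,s'^i\mid o,s^i,\gamma^i).\tag{2}$$

Second, there is an equilibrium $\rho$ in which coordinator $i$ uses only $(H^0_t,S^i_t)$ [1, Theorem 1].

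**Labels.** Starting from the deterministic initial SPI, define beliefs after every public history $h$, with window $o$, by

$$\pi^i(h,y,u)(s')\ \propto\ \sum_{s,\gamma}\pi^i(h)(s)\,\rho^i_t(\gamma\mid h,s)\,p^i_t(y^i,u,s'\mid o,s,\gamma).$$

Choose the belief arbitrarily if the right side vanishes identically.

Suppose that play starts at $h$, coordinator $i$ has SPI $s$, and the others have SPI drawn from $\pi^{-i}(h)=\prod_{l\ne i}\pi^l(h)$ and follow $\rho$. Let $J^i(h,s)$ be her continuation payoff from following $\rho$. Let $\bar J^i(h,s)$ be her best continuation payoff. Both lie in $[-T,T]$, and they coincide at the initial history and SPI.

Set $\delta=\varepsilon/(2T(T+1))$. The *label* of $h$ consists of:

- its window $o$;
- the entries of all $\pi^i(h)$, rounded down to multiples of $\delta/\bar s$;
- all values $J^i(h,s)$ and $\bar J^i(h,s)$, rounded down to multiples of $\delta$.

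At each time there are at most $\bar o\,(\bar s/\delta+1)^{\bar s}(2T/\delta+2)^{2\bar s}$ labels. The logarithm of this number satisfies the stated bound.

**The compressed profile.** For each time and each label that occurs, choose one representative history. The memory $M_t$ is a representative, and coordinator $i$ plays $\rho^i_t(M_t,S^i_t)$. The next memory is the representative of $(M_t,Y_t,U_t)$. By induction, $M_t$ always has the true window $O_t$.

For a representative $h$, define $J^i_c(h,s)$ and $\bar J^i_c(h,s)$ as above, with the compressed profile started at memory $h$ in place of $\rho$. Let $a_t$ be the largest value of $|J^i_c-J^i|$ or $|\bar J^i_c-\bar J^i|$ over time-$t$ representatives, teams and SPI values. Set $a_{T+1}=0$.

At a representative $h$, both profiles use the same current rule. For each prescription of coordinator $i$, they give the same expected stage reward and the same law of $(Y_t,U_t,S^i_{t+1})$. By (2), conditional on any such outcome of positive probability, the others' SPI has law $\pi^{-i}(h')$, where $h'=(h,Y_t,U_t)$.

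Passing from $h'$ to its representative changes this law by at most $\delta$ in $\ell_1$ norm. This changes every continuation payoff against the compressed profile, and hence the best one, by at most $T\delta$. It also changes $J^i$ and $\bar J^i$ by at most $\delta$. Averaging or maximizing over the current prescription yields

$$a_t\le a_{t+1}+(T+1)\delta.$$

Therefore $a_1\le\varepsilon/2$. At the initial history and SPI, $\bar J^i_c-J^i_c\le2a_1\le\varepsilon$ for every team $i$. The compressed profile is an $\varepsilon$-equilibrium. ∎
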